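\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of Fast Mixing for Strongly Log-Concave\\ Models of Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robinson, Sra and Jegelka gave a Metropolis--Hastings sampler for a strongly log-concave (SLC) distribution that has been raised to a power in $[0,1]$ and restricted to sets of size at most $d$. Their mixing time bound has a prefactor of order $d^{5/2}2^d$. It rests on three closure theorems for SLC polynomials, the mixing theory of homogeneous SLC distributions, and a comparison of Markov chains. We give a short proof that starts from the definition of strong log-concavity and assumes none of these results. The idea is to write a set as a word of length about $d^2$, most of whose letters are blank. By the birthday bound this distorts the distribution by a factor of at most $2$. For the same sampler, the prefactor improves to $2ed^3$, and no hypothesis on the support is needed.
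\end{abstract}

\section{Introduction}

A probabilistic model for choosing diverse subsets should let its user decide how strongly items repel each other and how many may be chosen. Robinson, Sra and Jegelka~\cite{RSJ} proposed SLC distributions for this purpose, with an exponent $\alpha$ for the first choice and a budget $d$ for the second. Their main guarantee is that a simple Markov chain samples from the resulting model. For $d\ge8$ they bound its mixing time from a state $T_0$ by
\begin{equation}\label{eq:RSJ}
 t_{T_0}(\varepsilon)\le \frac{d^{5/2}2^d}{e\sqrt{2\pi}}\,L,
 \qquad L:=\log\log\frac1{\sigma(T_0)}+\log\frac1{2\varepsilon^2},
\end{equation}
where $\sigma$ is the stationary distribution \cite[Theorem 8]{RSJ}.

Most of their proof goes into showing that the \emph{proposal} distribution of the chain is SLC. This takes separate theorems on homogenization, exponentiation and polarization. These rely in turn on the log-concavity criterion of~\cite{ALOV3}, the M-convexity theorem of~\cite{BH}, and results on conditionally negative definite matrices. The theorem of Cryan, Guo and Mousa~\cite{CGM} is then applied to the proposal. Finally, Stirling's formula and a comparison theorem carry the conclusion over to the target, at a cost exponential in $d$.

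We do not analyze the proposal distribution at all. We use only that the chain deletes a uniformly random element, proposes a replacement without looking at what it deleted, and accepts with reasonable probability. The problem then becomes an entropy inequality for the target, which we may prove in any convenient representation. We choose words of length $d(d-1)$.

\paragraph{Contributions.}
\begin{itemize}\setlength{\itemsep}{1pt}
\item We give a self-contained proof of the mixing time theorem (Theorem~\ref{thm:main}). Its only outside ingredients are the spectral theorem, the Schur product theorem, and the inequalities of Jensen and Pinsker.
\item The proof replaces the prefactor in \eqref{eq:RSJ} by $2ed^3$. This removes the exponential dependence on $d$, a problem left open in \cite[Section 7]{RSJ}. It also drops the assumption that the support is the family of independent sets of a matroid.
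\item The closure results \cite[Theorems 2 and 3, Corollary 5]{RSJ} are no longer needed, but they follow quickly from the same lemmas (Corollary~\ref{cor:closure}).
\end{itemize}

\subsection{Related work}

\textbf{SLC polynomials.} The class is due to Gurvits~\cite{Gurvits}. Its homogeneous theory, including closure under powers, was developed in \cite{ALOV2,ALOV3,BH}. The local matrix inequality in Definition~\ref{def:admissible} appears in the proofs of~\cite{RSJ}. Chen, Chen, Chen, Yin and Zhang~\cite{CCCYZ} show that it characterizes strong log-concavity on downward closed supports, and apply it to powers of determinantal processes. The power series argument in Lemma~\ref{lem:power} is classical; see Schoenberg~\cite{Schoenberg}.

\textbf{Local-to-global arguments.} Two of our steps are short versions of known arguments, and we prove both in full. The induction in Lemma~\ref{lem:word} is Oppenheim's trickle-down argument~\cite{Oppenheim}. Lemma~\ref{lem:entropy} is the entropy inequality of Cryan, Guo and Mousa~\cite{CGM}, proved by comparing successive entropy increments as in \cite{CLV,GM,Ercan}. Lee and Seo~\cite{LS} also work with exchangeable words that have repeated letters.

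\textbf{Non-homogeneous distributions.} Li, Jegelka and Sra~\cite{LJS} used dummy elements to sample strongly Rayleigh measures. Homogenization to a degree above the rank occurs in \cite{ALOV3,ALOVV}. Chains that only add or delete an item are analyzed by localization methods in \cite{CCCYZ,CW}; in discrete time, those bounds have prefactors that depend on the size of the ground set and on the weights. Our change of measure is the perturbation argument of Holley and Stroock~\cite{HS}. What we add is the choice of a word length that makes this perturbation cost a constant, together with a direct route from there to the sampler. We know of no proof of \eqref{eq:RSJ} besides the original, and of no earlier polynomial bound for this chain.

\section{Background and setup}

\paragraph{Notation.} Elements of $[n]=\{1,\dots,n\}$ are called \emph{items}. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S\cup i$ and $S\setminus i$, and put $z^S=\prod_{i\in S}z_i$. The all-ones matrix is $J$, the positive semidefinite order is $\preceq$, and $K^{\circ\alpha}$ is the entrywise power of $K$. Zero weights stay zero when raised to the power $0$. All random variables take finitely many values, and we condition only on events of positive probability.

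\paragraph{SLC distributions.} A polynomial with nonnegative coefficients is \emph{strongly log-concave} if each of its nonzero partial derivatives, of every order including zero, has a concave logarithm on the positive orthant. A distribution $\pi$ on $2^{[n]}$ is SLC if $f_\pi(z)=\sum_S\pi(S)z^S$ is. Throughout, $\pi$ is SLC, $0\le\alpha\le1$, $d\ge3$, and the distribution to be sampled is
\[
 \nu(S)\propto\pi(S)^\alpha\,\mathbf 1\{|S|\le d\}.
\]
We assume only that the right side is not identically zero.

\paragraph{Entropy.} For $a,c>0$ let $\varphi(a,c)=a\log(a/c)-a+c$. This function is nonnegative and jointly convex. The entropy of a positive random variable $F$ is
\[
 \Ent F=\E\,\varphi(F,\E F)=\E[F\log(F/\E F)],
\]
extended to $F\ge0$ by continuity. If $M=\E[F\mid W]$ and $c$ is a positive function of $W$, then
\begin{equation}\label{eq:pyth}
 \E\,\varphi(F,c)=\E\,\varphi(F,M)+\E\,\varphi(M,c),
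\end{equation}
because $\varphi(F,c)-\varphi(F,M)=F\log(M/c)-M+c$. So $c=M$ minimizes the left side. Taking $c=\E F$ gives the chain rule
\begin{equation}\label{eq:chain}
 \Ent F=\E\,\varphi(F,M)+\Ent M.
\end{equation}

\section{Theoretical tools for random words}\label{sec:tools}

Three lemmas lead from strong log-concavity to an entropy inequality. They are proved in Appendix~\ref{app:tools}. The first isolates the only property of $\nu$ that we use.

\begin{defn}\label{def:admissible}
Let $w:2^{[n]}\to\mathbb R_+$ have nonempty, downward closed support. For $S$ in the support, let $R_S$ be the matrix indexed by $V_S=\{i\notin S:w(S\cup i)>0\}$ with zero diagonal and
\[
 R_S(i,j)=\frac{w(S)\,w(S\cup\{i,j\})}{w(S\cup i)\,w(S\cup j)}\qquad(i\ne j).
\]
We call $w$ \emph{admissible} if $R_S\preceq J$ for every such $S$.
\end{defn}

Multiplying $w(S)$ by a positive constant, or by $z^S$ for a positive vector $z$, does not change these matrices.

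\begin{lemma}\label{lem:power}
If $\pi$ has downward closed support, then $\pi^\alpha$ and $\nu$ are admissible.
\end{lemma}

Next we turn sets into words. A random word is \emph{exchangeable} if permuting its positions preserves its law.

\begin{defn}
An exchangeable word $X=(X_1,\dots,X_N)$ is \emph{repulsive} if, for every real function $h$ on the alphabet and every $0\le k\le N-2$,
\begin{equation}\label{eq:repulsive}
 \Cov\big(h(X_{k+1}),h(X_{k+2})\mid X_1,\dots,X_k\big)\le0.
\end{equation}
\end{defn}

For identically distributed $Y,Y'$, the covariance of $h(Y)$ and $h(Y')$ is at most $\E[h(Y)h(Y')]$, and it does not change when a constant is added to $h$. To check \eqref{eq:repulsive}, it is therefore enough to make the conditional expectation of the product nonpositive by adding a constant to $h$.

For example, \emph{a uniform sample without replacement is repulsive}. Shift $h$ to have sum zero over the letters not yet drawn; over those letters, $\sum_{x\ne y}h(x)h(y)=-\sum_xh(x)^2\le0$.

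Our main example has the alphabet $[n]\cup\{*\}$, where $*$ is a blank. Write $S(x)$ for the set of items in a word $x$.

\begin{lemma}\label{lem:word}
Let $w$ be admissible and $N\ge1$. Among the words $x\in([n]\cup\{*\})^N$ with no repeated item, choose $X$ with probability proportional to $w(S(x))$. Then $X$ is repulsive.
\end{lemma}

\begin{lemma}\label{lem:entropy}
Let $X$ be a repulsive word of length $N\ge1$. If $F$ is a positive symmetric function of $X_1,\dots,X_N$ and $c$ is a positive function of $X_1,\dots,X_{N-1}$, then
\[
 \Ent F\le N\,\E\,\varphi(F,c).
\]
\end{lemma}

The closure results of~\cite{RSJ} are a by-product. We derive them in Appendix~\ref{app:closure}; they play no part in the mixing time bound.

\begin{cor}\label{cor:closure}
Suppose $\pi$ has downward closed support. For every $k\ge1$, the polynomial
\[
 H=\sum_{|S|\le k}\frac{\pi(S)^\alpha}{(k-|S|)!}\,z^Sy^{k-|S|}
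 \quad\text{and its polarization}\quad
 \Pi H=\sum_{\substack{S\subseteq[n],\ D\subseteq[k]\\|S|+|D|=k}}\frac{|S|!}{k!}\,\pi(S)^\alpha z^Sy^D
\]
are SLC.
\end{cor}

\section{Sampling in polynomially many steps}\label{sec:sampling}

The length $N$ in Lemma~\ref{lem:word} is ours to choose. A set $S$ is represented by $N(N-1)\cdots(N-|S|+1)$ words. Once $N$ is about $d^2$, this count is within a factor $2$ of $N^{|S|}$, and $N^{|S|}$ can be absorbed into the weight. This gives the central inequality.

\begin{prop}\label{prop:birthday}
Let $N=d(d-1)$. For all positive functions $G,b$ on the subsets of $[n]$ of size at most $d$,
\begin{equation}\label{eq:birthday}
 \Ent_\nu G\le2\,\E_{S\sim\nu}\Big[\sum_{i\in S}\varphi\big(G(S),b(S\setminus i)\big)+N\varphi\big(G(S),b(S)\big)\Big].
\end{equation}
\end{prop}

\begin{proof}
Suppose first that $\pi$ has downward closed support. By Lemmas~\ref{lem:power} and~\ref{lem:word}, the weight $N^{-|S|}\nu(S)$ defines a repulsive word $X$ of length $N$. The law of $S(X)$ is $r(S)\nu(S)/Z$, where $Z$ is a normalizing constant and
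\[
 1\ \ge\ r(S):=\prod_{j=0}^{|S|-1}\Big(1-\frac jN\Big)\ \ge\ 1-\frac{d(d-1)}{2N}=\frac12.
\]
With $m=\E\,G(S(X))$, identity \eqref{eq:pyth} gives
\[
 \Ent_\nu G\le\E_\nu\,\varphi(G,m)\le2\,\E_\nu[r\,\varphi(G,m)]=2Z\Ent G(S(X)).
\]
Apply Lemma~\ref{lem:entropy} with $c=b(S(X_1,\dots,X_{N-1}))$. Given $S(X)=S$, the last letter equals each $i\in S$ with probability $1/N$ and is otherwise blank. Hence
\[
 Z\Ent G(S(X))\le\E_\nu\Big[r(S)\Big(\sum_{i\in S}\varphi\big(G(S),b(S\setminus i)\big)+(N-|S|)\,\varphi\big(G(S),b(S)\big)\Big)\Big],
\]
and \eqref{eq:birthday} follows from $r\le1$.

For general $\pi$ and $t>0$, the translate $f_\pi(z+t\mathbf1)$ is SLC by definition. Its coefficients $\sum_{S'\supseteq S}\pi(S')t^{|S'\setminus S|}$ have downward closed support and tend to $\pi(S)$ as $t\downarrow0$. Both sides of \eqref{eq:birthday} are continuous in $\nu$, so the inequality follows for $\alpha>0$. Finally let $\alpha\downarrow0$.
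\end{proof}

We now recall the sampler of~\cite{RSJ}. Call $n+1,\dots,n+d$ \emph{dummies}. For a $d$-element set $T\subseteq[n+d]$ with item set $S=T\cap[n]$, put
\[
 \sigma(T)=\binom d{|S|}^{-1}\nu(S),\qquad
 \psi(T)=(d-|S|)!\,\Big(\frac ed\Big)^{d-|S|},\qquad
 \mu(T)\propto\frac{\sigma(T)}{\psi(T)}.
\]
The target $\sigma$ is denoted $\nu_{\mathrm{sh}}$ in~\cite{RSJ}. Under $\sigma$, the item set has law $\nu$ and is completed by uniformly chosen dummies. The chain runs on the support of $\sigma$, and we write $P$ for its kernel.

\begin{algorithm}[ht]
\caption{One step of the sampler of~\cite{RSJ} from the state $T$}\label{alg}
\begin{algorithmic}[1]
\State Choose $x\in T$ uniformly and set $U\gets T\setminus x$
\State Draw a $d$-set $T'\supset U$ with probability $q_U(T')\propto\mu(T')$
\State Move to $T'$ with probability $\min\{1,\psi(T')/\psi(T)\}$; otherwise remain at $T$
\end{algorithmic}
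\end{algorithm}

The proposal is reversible for $\mu$, so $P$ is reversible for $\sigma$. If $T$ has $k$ items, the ratio $\psi(T')/\psi(T)$ equals $e(d-k+1)/d$, $1$, or $d/(e(d-k))$ according as $T'$ has $k-1$, $k$, or $k+1$ items. The acceptance probability is therefore at least
\begin{equation}\label{eq:accept}
 a_x=\begin{cases}e/d&\text{if the deleted element $x$ is an item,}\\1/e&\text{if it is a dummy.}\end{cases}
\end{equation}
As in~\cite{RSJ}, let $t_{T_0}(\varepsilon)$ be the least integer $t\ge0$ with $\|P^t(T_0,\cdot)-\sigma\|_1\le\varepsilon$. Let $L$ be as in \eqref{eq:RSJ}, and note that $1/\sigma(T_0)=\binom d{|S_0|}/\nu(S_0)$ for $S_0=T_0\cap[n]$.

\begin{theorem}\label{thm:main}
Let $\tau=2ed^3$. Then $\Ent_\sigma PF\le(1-1/\tau)\Ent_\sigma F$ for every $F\ge0$. Consequently
\[
 t_{T_0}(\varepsilon)\le\big\lceil\tau\max\{L+\log4,\,0\}\big\rceil.
\]
If distance is measured in total variation, $\frac12\|\cdot\|_1$, the same bound holds without the term $\log4$.
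\end{theorem}

The proof is in Appendix~\ref{app:mixing}. It recovers \eqref{eq:RSJ} with its stated constant.

\begin{cor}\label{cor:RSJ}
Let $d\ge8$. In total variation, \eqref{eq:RSJ} holds whenever its right side is nonnegative. In the norm $\|\cdot\|_1$, it holds whenever $L\ge1$.
\end{cor}

No condition on $L$ is written in~\cite{RSJ}, but one is necessary, since the term $\log(1/2\varepsilon^2)$ is calibrated to total variation. For instance, if $\sigma(T_0)=1/2$ and $2\varepsilon^2=\log2$, then $L=0$ although the initial $\|\cdot\|_1$ distance is $1>\varepsilon$.

\section{Discussion}

The sampler works with sets of size $d$, but its analysis need not use words of length $d$. Separating the two removes polarization from the proof and the exponential factor from the bound. Of the replacement rule $q_U$, we used only that it depends on $U$ alone and leads to a $\sigma$-reversible chain satisfying \eqref{eq:accept}. Because we bound the entropy lost in one discrete step, no log-Sobolev constant or comparison theorem for such constants is involved.

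We do not claim that $d^3$ is optimal. The experiments in~\cite{RSJ} suggest growth close to linear in $d$, and the extra factor $d^2$ in our bound comes from the length of the word.

\appendix

\section{Proofs for random words}\label{app:tools}

\subsection{Powers and budgets}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Fix $S$ with $\pi(S)>0$. Let $R_S$ be the matrix of $\pi$, and put $K=J-R_S$. The polynomial $g=(\prod_{i\in S}\partial_i)f_\pi$ is log-concave, and $g(0)=\pi(S)>0$. For $i,j\in V_S$,
\[
 -\partial_i\partial_j\log g\,(0)=\frac{\pi(S\cup i)}{\pi(S)}\;K(i,j)\;\frac{\pi(S\cup j)}{\pi(S)}.
\]
So $K\succeq0$. Its diagonal entries are $1$, and hence all its entries lie in $[-1,1]$. For $0<\alpha\le1$, the binomial series $1-(1-x)^\alpha=\sum_{m\ge1}\beta_mx^m$ has $\beta_m\ge0$ and converges on $[-1,1]$. Entrywise products of positive semidefinite matrices are positive semidefinite (Schur), so
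\[
 J-R_S^{\circ\alpha}=\sum_{m\ge1}\beta_mK^{\circ m}\succeq0.
\]
Letting $\alpha\downarrow0$ covers $\alpha=0$. Thus $\pi^\alpha$ is admissible. Imposing the budget leaves the matrix at $S$ unchanged if $|S|\le d-2$, makes it zero if $|S|=d-1$, and makes it empty if $|S|=d$.
\end{proof}

\subsection{Padded words are repulsive}

\begin{proof}[Proof of Lemma~\ref{lem:word}]
We prove \eqref{eq:repulsive} by downward induction on $k$. Condition on $X_1,\dots,X_k$, let $S$ be their item set, and call the following letters $Y,Y',\dots$.

Suppose $k=N-2$. By downward closure, $Y$ and $Y'$ lie in $V_S\cup\{*\}$. Put $u_i=w(S\cup i)$ and $u_*=w(S)$. Let $\widehat R$ be $R_S$ with a row and a column of ones added for $*$, so that $\widehat R\preceq J$. The law of $(Y,Y')$ is proportional to $u_iu_j\widehat R(i,j)$. Shift $h$ so that $\sum_iu_ih(i)=0$. Then
\[
 \sum_{i,j}u_iu_j\widehat R(i,j)h(i)h(j)\le\Big(\sum_iu_ih(i)\Big)^2=0,
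\]
which proves \eqref{eq:repulsive}.

Suppose $k<N-2$. By exchangeability, $\Gamma h(y)=\E[h(Y')\mid Y=y]$ defines a self-adjoint Markov operator on $L^2$ of the law of $Y$. It is irreducible, because every possible letter can be followed or preceded by a blank. So an eigenfunction $h$ with mean $0$ and norm $1$ has eigenvalue $\theta<1$. The induction hypothesis, applied conditionally on $Y$, gives
\[
 \theta=\E[h(Y')h(Y'')]\le\E\big[(\Gamma h(Y))^2\big]=\theta^2.
\]
Hence $\theta\le0$. By the spectral theorem, $\E[h(Y)h(Y')]=\langle h,\Gamma h\rangle\le0$ for every $h$ of mean $0$.
\end{proof}

\subsection{The entropy inequality}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Put $M_k=\E[F\mid X_1,\dots,X_k]$ and $\Delta_k=\E[F\log(M_k/M_{k-1})]$, so that $\Ent F=\Delta_1+\dots+\Delta_N$. For $1\le k<N$, let $M_k'$ be $M_k$ with its argument $X_k$ replaced by $X_{k+1}$. By symmetry, $\E[F\log M_k']=\E[F\log M_k]$. Using $\log x\le x-1$ and then conditioning on $X_1,\dots,X_{k+1}$, we get
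\[
 \Delta_k-\Delta_{k+1}
 =\E\Big[F\log\frac{M_kM_k'}{M_{k-1}M_{k+1}}\Big]
 \le\E\Big[\frac{M_kM_k'}{M_{k-1}}\Big]-\E F\le0.
\]
The last step holds because \eqref{eq:repulsive} gives $\E[M_kM_k'\mid X_1,\dots,X_{k-1}]\le M_{k-1}^2$. Therefore, by \eqref{eq:pyth},
\[
 \Ent F\le N\Delta_N=N\,\E\,\varphi(F,M_{N-1})\le N\,\E\,\varphi(F,c).\qedhere
\]
\end{proof}

\section{The mixing time of the Metropolis--Hastings chain}\label{app:mixing}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By continuity we may assume $F>0$. For a $(d-1)$-set $U$ contained in some state, put $c(U)=\sum_{T'}q_U(T')\,PF(T')$. Extend $F$ and $c$ by the value $1$ to all other $d$-sets and $(d-1)$-sets. With $T\sim\sigma$ and $S=T\cap[n]$, define
\[
 A=\E\sum_{i\in S}\varphi\big(F(T),c(T\setminus i)\big),\qquad
 B=\E\sum_{y\in T\setminus S}\varphi\big(F(T),c(T\setminus y)\big).
\]
We bound the entropy lost in one step from below, and the total entropy from above, in terms of $A$ and $B$.

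\emph{The entropy lost.} Let $T'$ be the state after one step from $T$. By reversibility, $T'\sim\sigma$ and $\E[F(T)\mid T']=PF(T')$. By \eqref{eq:accept}, $P(T,\cdot)\ge\frac1d\sum_{x\in T}a_x\,q_{T\setminus x}$. The chain rule \eqref{eq:chain}, followed by Jensen's inequality in the second argument of $\varphi$, gives
\begin{equation}\label{eq:lost}
\begin{split}
 \Ent_\sigma F-\Ent_\sigma PF&=\E\,\varphi\big(F(T),PF(T')\big)\\
 &\ge\frac1d\,\E\sum_{x\in T}a_x\,\varphi\big(F(T),c(T\setminus x)\big)
 =\frac{e}{d^2}A+\frac1{ed}B.
\end{split}
\end{equation}

\emph{The total entropy.} Let $G(S)$ be the average of $F$ over the $d$-sets with item set $S$. By \eqref{eq:chain},
\[
 \Ent_\sigma F=\E\,\varphi\big(F(T),G(S)\big)+\Ent_\nu G.
\]
Given $S$, the dummies of $T$, listed in random order, form a uniform sample without replacement. Applying Lemma~\ref{lem:entropy} to this sample bounds the first term by $B$. (Sets with $|S|=d$ contribute zero to both.)

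For the second term, let $b(S)$ be the average of $c$ over the $(d-1)$-sets with item set $S$ when $|S|<d$, and let $b(S)=G(S)$ when $|S|=d$. Condition on $S$. For $i\in S$, the set $T\setminus i$ is uniform among the $(d-1)$-sets with item set $S\setminus i$. If $|S|<d$, deleting a uniform dummy from $T$ gives a uniform $(d-1)$-set with item set $S$. So joint convexity and nonnegativity of $\varphi$ yield
\begin{align*}
 \varphi\big(G(S),b(S\setminus i)\big)&\le\E\big[\varphi\big(F(T),c(T\setminus i)\big)\bigm|S\big],\\
 \varphi\big(G(S),b(S)\big)&\le\E\Big[\sum_{y\in T\setminus S}\varphi\big(F(T),c(T\setminus y)\big)\Bigm|S\Big],
\end{align*}
where the second line reads $0\le0$ if $|S|=d$. Proposition~\ref{prop:birthday} now gives $\Ent_\nu G\le2A+2d(d-1)B$. Together with \eqref{eq:lost},
\[
 \Ent_\sigma F\le2A+2d^2B\le2ed^3\,\big(\Ent_\sigma F-\Ent_\sigma PF\big).
\]
This is the claimed contraction.

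\emph{The mixing time.} Take $F=\mathbf1_{T_0}/\sigma(T_0)$, whose entropy is $\log(1/\sigma(T_0))=2\varepsilon^2e^L$. By reversibility, $P^tF$ is the density of $P^t(T_0,\cdot)$ with respect to $\sigma$. Pinsker's inequality gives
\[
 \|P^t(T_0,\cdot)-\sigma\|_1^2\le2\Ent_\sigma P^tF\le4\varepsilon^2e^{L-t/\tau},
\]
and both bounds follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:RSJ}]
The prefactor in \eqref{eq:RSJ} equals $\tau\cdot2^d/(2e^2\sqrt{2\pi d})$, which exceeds $2.4\,\tau$ for $d\ge8$. Also $\tau>2000$. If $L\ge1$, then $\tau(L+\log4)+1\le2.4\,\tau L$, which settles the case of $\|\cdot\|_1$.

In total variation the mixing time is $0$ unless $\varepsilon<x:=1-\sigma(T_0)$. In that case
\[
 \log\frac1{\sigma(T_0)}\ge x+\frac{x^2}2+\frac{x^3}3+\frac{x^4}4\ge\frac{25}{12}x^2,
\]
because $1/x+1/2+x/3+x^2/4$ decreases on $(0,1]$. So $L\ge\log(25/24)>1/\tau$, and $\lceil\tau L\rceil\le2\tau L$.
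\end{proof}

\section{Closure under scaled homogenization and polarization}\label{app:closure}

\begin{proof}[Proof of Corollary~\ref{cor:closure}]
Write a $k$-homogeneous polynomial with nonnegative coefficients as $\sum_xp(x)\,\zeta_{x_1}\cdots\zeta_{x_k}$, with $p$ symmetric. At a positive point $\zeta$, let $X$ be the word whose law is proportional to the summands.

We claim that the polynomial is SLC if $X$ is repulsive for every $\zeta$. Taking $j$ partial derivatives amounts, up to a constant factor, to fixing the first $j$ letters. Let $g$ be a nonzero derivative, of degree $m=k-j$. If $m\le1$, it is log-concave. Otherwise let $Y,Y'$ be the next two letters, conditioned on the fixed ones. For a direction $v$, put $h(i)=v_i/\zeta_i$. Then
\[
 \frac{\partial_v^2g}{g}=m(m-1)\,\E[h(Y)h(Y')]\le m^2\big(\E\,h(Y)\big)^2=\Big(\frac{\partial_vg}g\Big)^2.
\]
So $\partial_v^2\log g\le0$, as claimed.

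Let $w=\pi^\alpha$. For $H$, the word $X$ is that of Lemma~\ref{lem:word} with the admissible weight $w(S)z^Sy^{-|S|}$. Hence $H$ is SLC.

For $\Pi H$, the word has $k$ distinct letters taken from the items and $k$ dummies. If $S$ and $D$ are its sets of items and dummies, its weight is $|S|!\,w(S)z^Sy^D$. We repeat the proof of Lemma~\ref{lem:word}. Irreducibility holds because every possible next letter can be followed by any other unused dummy.

For the base case, let the first $k-2$ letters have item set $S$ of size $s$. Exactly $s+2$ dummies are unused. Put $u_i=z_iw(S\cup i)$ for $i\in V_S$, and $u_j=y_jw(S)/(s+2)$ for each unused dummy $j$. The last two letters have law proportional to $u_iu_j\widehat R(i,j)$. Here $\widehat R$ has zero diagonal and equals $R_S$ on items, $1$ between an item and a dummy, and $(s+2)/(s+1)$ between distinct dummies. Thus
\[
 J-\widehat R=(J-R_S)\oplus\frac{(s+2)I-J}{s+1}\succeq0,
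\]
since the second block has size $s+2$. The rest of the proof is unchanged, so $\Pi H$ is SLC.
\end{proof}

\end{document}
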